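# Smoothed Max-Norm Scalarization of Convex Multiobjective Problems: Sharp Rates for Almost Every Weight

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far the solution of a weighted max-norm scalarization moves, for a typical weight, when the maximum is replaced by its exponential smoothing with parameter $t$. The objectives are convex and continuous, and the feasible set is convex and compact. Under a growth condition of order $\nu\ge1$, the known bound is $O(t^{1/\nu})$. We show that, for almost every weight at which this condition holds, the deviation is $O(t)$ if $\nu<2$ and $O(t^{2/\nu})$ if $\nu>2$. For $\nu=2$ a law of the iterated logarithm appears: the deviation is $O(t\sqrt{\log(1/t)\log\log\log(1/t)})$ if the solution is unique, and $O(t\log(1/t))$ otherwise. Each of the four rates is sharp on a set of weights of positive measure for some problem with two affine objectives. For $\nu\le2$, under Lipschitz and moment conditions, the same rates hold in probability for the sample average approximation, with $t$ replaced by $t+N^{-1/2}$. Finally, growth of order $\nu$ at all weights implies growth of order $2\nu$ for the smoothed objective, and in general of no smaller order.

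**Keywords** Stochastic multiobjective programming · Scalarization · Smoothing · Sample average approximation · Growth condition · Law of the iterated logarithm

## 1 Introduction

The weighted max-norm is a standard means of selecting a compromise in a multiobjective optimization (MOP) problem. Since it is nonsmooth, Fliege and Xu [1] replaced it by the exponential smoothing function studied by Peng [2], and combined this with sample average approximation (SAA) for objectives given as expected values. The same scalarization is now used in machine learning under the name smooth Tchebycheff scalarization [3].

Every solution of the smoothed problem is efficient, but it is generally not the compromise that the weight $\omega$ was meant to select. The discrepancy is measured by the deviation $\mathbb D$ of the smoothed solution set $X(\omega,t)$ from the max-norm solution set $X^*(\omega)$. For convex problems with growth of order $\nu$, it is shown in [1, Theorem 5.1] that

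$$\mathbb D\big(X(\omega,t),X^*(\omega)\big)=O(t^{1/\nu}).\tag{1}$$

The abstract of [1] announces a linear rate under second order growth, although (1) gives only $\sqrt t$. As we shall see, the exponent in (1) cannot be improved at every weight. In MOP, however, one solves a whole family of scalar problems, often with randomly drawn weights. It is therefore natural to ask for the rate at *almost every* weight.

Linear rates for exponential penalties are known for linear programs [4] and for smooth nondegenerate programs [5]. The Lipschitz stability theory in [6] likewise relies on differentiability and second order conditions, or on perturbations with a small Lipschitz constant. The difference between a maximum and its smoothing is not such a perturbation. Generic stability results are available for semi-algebraic problems [7]. For weighted sums, uniqueness of the optimal objective vector at almost every weight is proved in [8], where it is noted that the result does not directly cover the max-norm. For SAA, see [9] for rates with a single objective, and [10, 11] for consistency and central limit theorems in strictly convex MOP. We know of no improvement of (1) that uses only convexity and growth.

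To describe our answer, define for small $r>0$

$$\rho(r):=\begin{cases} r, & 1\le\nu<2,\\ r\sqrt{\log(1/r)\,\log\log\log(1/r)}, & \nu=2,\ \text{unique solution},\\ r\log(1/r), & \nu=2,\ \text{several solutions},\\ r^{2/\nu}, & \nu>2,\end{cases}\tag{2}$$

where "solution" refers to the unperturbed problem. For continuous convex objectives on a compact convex set, we prove the following.

1. For almost every weight at which the max-norm problem has growth of order $\nu$, the deviation in (1) is $O(\rho(t))$ (Theorem 4.1). The growth constant need not be uniform in the weight. This rests on a stability theorem for general convex parametric programs (Theorem 3.1).
2. At the same weights, if $\nu\le2$ and the random objectives satisfy Lipschitz and moment conditions, the smoothed SAA solutions converge in probability at the rate $\rho(t+N^{-1/2})$, where $N$ is the sample size (Theorem 5.1).
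3. None of these rates can be improved, even with two affine objectives and one growth constant for all normalized weights (Theorem 6.1). Thus, under second order growth, the linear rate and $\sqrt N$-consistency can fail on a set of weights of positive measure. At exceptional weights, the exponent in (1) is optimal (Theorem 6.2).
4. The discussion after [1, Theorem 5.2] leaves open whether the smoothed objective inherits a growth condition. If all max-norm problems have growth of order $\nu$, it inherits the order $2\nu$, and this is optimal (Theorems 4.2 and 6.2).

The iterated logarithm arises because second order growth makes a unique solution, viewed as a function of a perturbation parameter, behave almost everywhere like a function whose second differences are $O(h)$. Such functions have modulus of continuity $O(h\log(1/h))$, as Zygmund showed [12]. They also obey a law of the iterated logarithm due to Makarov [13] and Anderson and Pitt [14]. We borrow the dyadic recursion, the martingale argument and the use of lacunary series from that theory.

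Section 2 fixes the setting and Sect. 3 treats parametric programs. Sections 4 and 5 deal with smoothing and sampling, respectively, and Sect. 6 contains the examples.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. We put $d(x,D):=\inf_{y\in D}\|x-y\|$ and $\mathbb D(D_1,D_2):=\sup_{x\in D_1}d(x,D_2)$. "Almost every" refers to Lebesgue measure, and $O_p$, $o_p$ denote orders in probability.

The letters $c,C$ stand for positive constants that may change from line to line. Unless stated otherwise, they may depend on the problem and on the fixed weight or parameter. For small $r$, the function $\rho$ is increasing, $\rho(r)\ge\max\{r,r^{2/\nu}\}$, and $\rho(Kr)=O(\rho(r))$ for each fixed $K>0$. We use these facts without comment.

### 2.2 Problem Statement

Throughout, $X\subset\mathbb R^m$ is nonempty, convex and compact, and the objectives $F_1,\dots,F_n:X\to\mathbb R$ are convex and continuous. After subtracting a reference point, we assume that they are positive. Let

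$$p(y,t):=t\log\sum_{i=1}^n e^{y_i/t}\quad(t>0),\qquad p(y,0):=\max_i y_i,$$

so that $0\le p(y,t)-p(y,0)\le t\log n$. For $\omega\in\mathbb R^n_{++}$ and $t\ge0$, consider

$$\min\ P_{\omega,t}(x):=p\big(\operatorname{diag}(\omega)F(x),t\big)\quad\text{s.t.}\quad x\in X.\tag{3}$$

Its solution set is $X(\omega,t)$. For $t=0$ this is the max-norm problem, with solution set $X^*(\omega)$ and optimal value $v(\omega)$.

**Definition 2.1** Let $\nu\ge1$. A continuous function $P:X\to\mathbb R$ has *growth of order $\nu$*, with constant $\alpha>0$, if

$$P(x)\ge\min_XP+\alpha\,d(x,\arg\min\nolimits_XP)^\nu\quad\text{for all }x\in X.$$

We fix $\nu$ and denote by $\Omega_\nu$ the set of weights for which $P_{\omega,0}$ has growth of order $\nu$. We call the growth *uniform* if one constant serves all weights with $\sum_i\omega_i=1$. This is condition (32) of [1], read for normalized weights since scaling $\omega$ scales $\alpha$.

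### 2.3 Some Classical Results

Besides Lebesgue's density theorem, we use the following facts.

**(A)** (Alexandrov; see [15, Sect. 6.4].) A convex function $V:\mathbb R^n\to\mathbb R$ is differentiable at almost every $z$, and at almost every $z$ there is $A>0$ such that

$$0\le V(z+h)-V(z)-\langle\nabla V(z),h\rangle\le A\|h\|^2\quad\text{for all small }h.\tag{4}$$

**(B)** (Hoeffding [16].) A real martingale with $\Sigma_0=0$ and increments bounded by $B$ satisfies
$$\mathrm{Prob}\{\max_{k\le K}|\Sigma_k|\ge a\}\le2e^{-a^2/(2KB^2)}.$$
Taking $K=2^j$ and $a=2B\sqrt{2^j\log j}$, the Borel–Cantelli lemma gives $\Sigma_k=O(\sqrt{k\log\log k})$ almost surely.

**(C)** (Weiss [17].) For almost every $s\in\mathbb R$,

$$\limsup_{K\to\infty}\ (K\log\log K)^{-1/2}\sum_{k=1}^K\cos(2^ks)=1.$$

**(D)** ([18, Example 19.7].) Suppose that $f(x,\xi)$ is square integrable and is Lipschitz in $x\in X$ with a square integrable modulus. Then its averages over $N$ independent identically distributed (iid) samples converge to its mean uniformly on $X$ at the rate $O_p(N^{-1/2})$.

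## 3 Stability of Convex Parametric Programs

Let $\varphi:X\times\mathbb R^n\to\mathbb R$ be continuous and jointly convex, and put

$$V(z):=\min_{x\in X}\varphi(x,z),\qquad S(z):=\arg\min_{x\in X}\varphi(x,z).$$

Then $V$ is finite and convex, and $S$ has closed graph and nonempty compact convex values. In particular, $\operatorname{diam}S(z)$ and $\mathbb D(S(z),S(z'))$ are Borel functions.

Let $E_\alpha$ be the set of $z$ for which $\varphi(\cdot,z)$ has growth of order $\nu$ with constant $\alpha$. It is closed, because $d(x,S(\cdot))$ is lower semicontinuous. Put $E:=\bigcup_{j\ge1}E_{1/j}$. In this section, the case in (2) is determined by $S(z)$. We begin with a single parameter.

**Lemma 3.1** *Let $n=1$. For almost every $z\in E$ there is $C$ such that, for all large $k$, some $s_k\in[2^{-k},2^{1-k})$ satisfies*

$$\mathbb D\big(S(z),S(z+s_k)\big)\le C\rho(2^{-k}).$$

*Proof* It suffices to consider a fixed $E_\alpha$ and points $z$ satisfying (4). Let $r$ be small and $J:=[z-r,z+r]$. Suppose that $a,a'\in J$, $\theta\in[0,1]$ and $b:=(1-\theta)a+\theta a'\in E_\alpha$. For $x\in S(a)$ and $x'\in S(a')$, growth at $b$, joint convexity and (4) give

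$$\alpha\,d\big((1-\theta)x+\theta x',S(b)\big)^\nu\le(1-\theta)V(a)+\theta V(a')-V(b)\le Ar^2.\tag{5}$$

*Step 1: a recursion.* Let $z\in E_\alpha$ be a density point. For large $k$, choose $s_k\in[2^{-k},2^{1-k})$ with $z+s_k\in E_\alpha$, and let $\delta_k:=\mathbb D(S(z),S(z+s_k))$. Apply (5) with $a=z$, $a'=z+s_k$, $r=s_k$ and $\theta=s_{k+1}/s_k\in(1/4,1)$, taking $x'$ nearest to $x$. We obtain $\delta_{k+1}\le\theta\delta_k+Cs_k^{2/\nu}$, and hence

$$\frac{\delta_{k+1}}{s_{k+1}}\le\frac{\delta_k}{s_k}+C\,2^{k(1-2/\nu)}.$$

Summation shows that $\delta_k$ is $O(2^{-k})$ for $\nu<2$, $O(k2^{-k})$ for $\nu=2$, and $O(2^{-2k/\nu})$ for $\nu>2$. Only the second case of (2) remains.

*Step 2: affine approximation.* Let $\nu=2$, and let $E'$ consist of the points of $E_\alpha$ at which $S$ is a singleton. Fix any selection $x(a)\in S(a)$, $a\in\mathbb R$. Let $z\in E'$ be a density point of $E'$, and let $L$ be the affine map that agrees with $x(\cdot)$ at the endpoints of $J$. With $C_1:=\sqrt{A/\alpha}$, (5) gives $\|x(b)-L(b)\|\le C_1r$ for $b\in J\cap E'$.

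Now take any $a\in J$. The points $a'\in J$ for which $a'$ or $b:=(a+a')/2$ lies outside $E'$ form a set of measure at most $3|J\setminus E'|$. For small $r$ this is less than $|J|$, so we can choose $a'$ with $a',b\in E'$. By (5), $\|x(a)-2x(b)+x(a')\|\le2C_1r$. Consequently,

$$\|x(a)-L(a)\|\le5C_1r\quad\text{for all }a\in J.\tag{6}$$

*Step 3: a martingale.* For $z\in\mathbb R$ and $k\ge0$, let $[a,a+2^{-k})$ be the dyadic interval containing $z$, and put

$$M_k(z):=2^k\big(x(a+2^{-k})-x(a)\big),\qquad D_k:=M_{k+1}-M_k.$$

On the two halves of such an interval, $D_k$ takes opposite values. Hence, for each $B\in\mathbb N$, the functions $D_k1_{\{\|D_k\|\le B\}}$ are bounded martingale differences on each interval $[j,j+1)$, $j\in\mathbb Z$. By (B), applied componentwise, their partial sums are $O(\sqrt{k\log\log k})$ for all $B$, outside a single null set.

Let $z$ be as in Step 2 and outside this null set, and take $r=2^{-k}$. By (6), the difference quotient of $x(\cdot)$ over any subinterval of $J$ of length at least $r/2$ is within $20C_1$ of the slope of $L$. For large $k$, therefore,

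$$\|D_k(z)\|\le40C_1,\qquad\|x(z+2^{-k})-x(z)\|\le2^{-k}\big(\|M_k(z)\|+40C_1\big).$$

By the first inequality, the truncation has no effect at $z$ when $B$ is large. Thus $\|M_k(z)\|=O(\sqrt{k\log\log k})$. Since $S(z)=\{x(z)\}$, the second inequality proves the assertion with $s_k=2^{-k}$. □

**Theorem 3.1** *At almost every $z\in E$, (4) holds and the convex function*

$$R(x,h):=\varphi(x,z+h)-V(z)-\langle\nabla V(z),h\rangle\ \ge0$$

*has the following properties, for some $C$, all small $r>0$ and all $\|h\|\le r$.*

(i) *For each $\bar x\in S(z)$ there is $x'\in X$ with $\|x'-\bar x\|\le C\rho(r)$ and $R(x',h)\le Cr^2$.*

(ii) *For each $x\in X$, $d(x,S(z))\le C\rho(r)+CR(x,h)^{1/\nu}$.*

*In particular, $\mathbb D(S(z+h),S(z))=O(\rho(\|h\|))$.*

*Proof* For each $u\in\{\pm e_1,\dots,\pm e_n\}$, apply Lemma 3.1 on all lines with direction $u$. The set of $z$ at which its conclusion holds is obtained from projections of Borel sets by countable unions and intersections, so it is Lebesgue measurable. By Fubini's theorem and (A), almost every $z\in E$ satisfies (4) and that conclusion in all $2n$ directions. Fix such a $z$.

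Part (i). Choose $k$ with $\sqrt n\,r\le2^{-k}<2\sqrt n\,r$. For each $u$ there are $s_u\in[2^{-k},2^{1-k})$ and $x_u\in S(z+s_uu)$ with $\|x_u-\bar x\|\le C\rho(r)$. Since $\|h\|_1\le2^{-k}$, we can write $h=\sum_u\theta_us_uu$ with $\theta_u\ge0$ and $\sum_u\theta_u\le1$. Put $x':=\bar x+\sum_u\theta_u(x_u-\bar x)$. We have $R(\bar x,0)=0$ and $R(x_u,s_uu)\le As_u^2$, so the claim follows from convexity.

Part (ii). Let $\bar x$ be the projection of $x$ onto $S(z)$, and take $x'$ from Part (i) with $-h$ in place of $h$. Then $R((x+x')/2,0)\le R(x,h)/2+Cr^2$. Growth at $z$ yields

$$\tfrac12d(x,S(z))=d\big(\tfrac{x+\bar x}2,S(z)\big)\le d\big(\tfrac{x+x'}2,S(z)\big)+C\rho(r)\le C\big(R(x,h)+r^2\big)^{1/\nu}+C\rho(r).$$

This proves (ii). The last assertion follows because $R(x,h)\le A\|h\|^2$ for $x\in S(z+h)$. □

## 4 Smoothing Approximation

### 4.1 Reformulation of the Max-Norm Problem

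We apply Sect. 3 to $\varphi(x,z):=\max_i(F_i(x)-z_i)$. Here $V$ is nonincreasing in each variable and $V(z+s\mathbf 1)=V(z)-s$. The vector $y:=z+V(z)\mathbf 1$ is positive, since $y\ge F(\bar x)$ for $\bar x\in S(z)$. Hence

$$\Phi(z):=e^{V(z)}(1/y_1,\dots,1/y_n)$$

defines a locally Lipschitz map from $\mathbb R^n$ to $\mathbb R^n_{++}$. It is onto: given $\omega$, the vector with components $y_i=v(\omega)/\omega_i$ has $V(y)=0$, and $\Phi(y-(\log v(\omega))\mathbf 1)=\omega$.

For $\omega=\Phi(z)$ and $G:=F-y$ we have

$$\varphi(x,z)-V(z)=\max_iG_i(x)\ge0,\qquad P_{\omega,0}(x)-e^{V(z)}=\max_i\omega_iG_i(x).$$

The second maximum lies between $\min_i\omega_i$ and $\max_i\omega_i$ times the first. It follows that $v(\omega)=e^{V(z)}$, that $X^*(\omega)=S(z)$, and that $\omega\in\Omega_\nu$ if and only if $z\in E$.

**Lemma 4.1** *For almost every $\omega\in\Omega_\nu$ the following holds with $G_i:=F_i-v(\omega)/\omega_i$. There are a nonempty index set $I$, a function $\ell:X\to\mathbb R_+$ and constants $C,\delta>0$ such that, for all small $r>0$ and all $x\in X$ with $\max_iG_i(x)\le r$:*

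(i) *$G_i(x)\ge-Cr$ for $i\in I$;*

(ii) *$d(x,X^*(\omega))\le C\rho(r)+C\ell(x)^{1/\nu}$;*

(iii) *for each $\theta\in[0,1/2]$ there is $x''\in X$ with*

$$\|x''-x\|\le d(x,X^*(\omega))+C\rho(r)+\theta\operatorname{diam}X^*(\omega),$$

$$G_i(x'')\le G_i(x)-\ell(x)+Cr^2\quad(i\in I),\qquad G_i(x'')\le Cr-\theta\delta\quad(i\notin I).$$

*Proof* We first establish a form of generic strict complementarity; compare [19]. Almost every $z$ has the property that, whenever $\partial_iV(z)=0$, there is $\delta_i>0$ with $V(z-\delta_ie_i)=V(z)$. Indeed, on a line parallel to $e_i$, convexity allows this to fail only at the left endpoint of the set of minimizers, and Fubini's theorem applies.

Since $\Phi$ is onto and maps null sets to null sets, we may assume that $\omega=\Phi(z)$, where $z$ has this property and satisfies Theorem 3.1. The vector $\lambda:=-\nabla V(z)$ is nonnegative and its components sum to one. Put $I:=\{i:\lambda_i>0\}$.

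For $i\notin I$, any point of $S(z-\delta_ie_i)$ belongs to $S(z)$ and satisfies $G_i\le-\delta_i$. Averaging gives $\tilde x\in X^*(\omega)$ and $\delta>0$ with $G_i(\tilde x)\le-\delta$ for all $i\notin I$. If $I$ contains all indices, take any $\tilde x\in X^*(\omega)$.

In the present setting,

$$R(x,h)=\max_i\big(G_i(x)-h_i\big)+\langle\lambda,h\rangle.$$

Thus $\ell(x):=\langle\lambda,G(x)\rangle=R(x,G(x))$ is nonnegative. This gives $G_i(x)\ge-r/\lambda_i$ for $i\in I$, which is (i).

Define $h_i:=G_i(x)$ for $i\in I$ and $h_i:=r$ otherwise. Then $\|h\|\le Cr$ and $R(x,h)=\ell(x)$, so (ii) follows from Theorem 3.1(ii).

Finally, apply Theorem 3.1(i) to the projection $\bar x$ of $x$ onto $X^*(\omega)$ and the vector $h/(1-\theta)$. The resulting point satisfies $\|x'-\bar x\|\le C\rho(r)$ and $(1-\theta)G_i(x')\le h_i-\ell(x)+Cr^2$ for all $i$. By convexity, $x'':=(1-\theta)x'+\theta\tilde x$ satisfies (iii). □

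We call $\omega\in\Omega_\nu$ *regular* if the conclusion of Lemma 4.1 holds. Regularity is invariant under scaling, so "almost every" may equally be understood on the unit simplex.

### 4.2 Rate of Convergence

The next lemma allows for an error $\zeta$ in the objectives, which will be the sampling error in Sect. 5.

**Lemma 4.2** *Let $\omega$ be regular. There is $C$ such that the following holds for all small $r>0$, all $t\in[0,r]$ and all $\eta\ge0$. Let $\zeta:X\to\mathbb R^n$ be continuous, with*

$$\|\zeta(x)\|_\infty\le r,\qquad\|\zeta(x)-\zeta(x')\|_\infty\le\eta\|x-x'\|+r^2\qquad(x,x'\in X).\tag{7}$$

*If $x$ minimizes $p(\operatorname{diag}(\omega)(F+\zeta),t)$ over $X$, then $d:=d(x,X^*(\omega))$ satisfies*

$$d\le C\rho(r)+C\Big[\eta\big(d+\rho(r)+r\log(1/r)\operatorname{diam}X^*(\omega)\big)\Big]^{1/\nu}.\tag{8}$$

*Proof* Replacing $F$ by $G$ lowers the objective by the constant $v(\omega)$. Put $a_i:=\omega_i(G_i(x)+\zeta_i(x))$ and $\underline\omega:=\min_i\omega_i$. Comparison with a point of $X^*(\omega)$ gives

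$$\max_ia_i\le p(a,t)\le\|\omega\|_\infty r+t\log n,$$

and so $\max_iG_i(x)\le Cr$. Apply Lemma 4.1 with this multiple of $r$ and with $\theta:=2r\log(1/r)/(\underline\omega\delta)$. Let $b_i:=\omega_i(G_i(x'')+\zeta_i(x''))$. For small $r$, Parts (i) and (iii) and (7) give

$$b_i\le a_i-\omega_i\Delta\quad(i\in I),\qquad b_j\le\min_{i\in I}a_i-r\log(1/r)\quad(j\notin I),$$

where $\Delta:=\ell(x)-Cr^2-\eta\|x''-x\|$. Optimality of $x$ implies $p(a,t)\le p(b,t)$.

Suppose that $\Delta>0$. Then $\max_ib_i<\max_ia_i$, so $t>0$. With $\Sigma:=\sum_{i\in I}e^{a_i/t}$, and using $t\le r$, we obtain

$$\Sigma\le\sum_{i=1}^ne^{b_i/t}\le\big(e^{-\underline\omega\Delta/t}+nr\big)\Sigma.$$

Hence $\underline\omega\Delta\le-t\log(1-nr)\le2nr^2$. Whatever the sign of $\Delta$, we conclude that $\ell(x)\le Cr^2+\eta\|x''-x\|$. Substitution into Lemma 4.1(ii), with the bound on $\|x''-x\|$ from Part (iii), gives (8). □

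**Theorem 4.1** *For every regular weight, and hence for almost every $\omega\in\Omega_\nu$,*

$$\mathbb D\big(X(\omega,t),X^*(\omega)\big)=O(\rho(t))\quad\text{as }t\downarrow0.$$

*Proof* Take $\zeta=0$, $\eta=0$ and $r=t$ in Lemma 4.2. □

### 4.3 Growth of the Smoothed Objective

**Theorem 4.2** *If $\Omega_\nu=\mathbb R^n_{++}$, then $P_{\omega,t}$ has growth of order $2\nu$ for every $\omega\in\mathbb R^n_{++}$ and every $t>0$.*

*Proof* Fix $\bar x\in X(\omega,t)$, and let $\bar y:=\operatorname{diag}(\omega)F(\bar x)$ and $\mu:=\nabla_yp(\bar y,t)$. The components of $\mu$ are positive and sum to one. For $x\in X$, put $h:=\operatorname{diag}(\omega)F(x)-\bar y$ and $M:=\max_ih_i$. Convexity of $F$ and monotonicity of $p$ give

$$p(\bar y,t)\le P_{\omega,t}(\bar x+\theta(x-\bar x))\le p(\bar y+\theta h,t)\qquad(0\le\theta\le1).$$

Thus $\langle\mu,h\rangle\ge0$, and in particular $M\ge0$. Since $e^s\ge1+s+\frac12\max\{s,0\}^2$ and $M$ is bounded on $X$,

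$$P_{\omega,t}(x)-P_{\omega,t}(\bar x)=t\log\sum_i\mu_ie^{h_i/t}\ge t\log\Big(1+\frac{M^2\min_i\mu_i}{2t^2}\Big)\ge cM^2.$$

Now let $\omega_i':=1/F_i(\bar x)$. Then $P_{\omega',0}(x)-1=\max_ih_i/\bar y_i\in[0,CM]$. Hence $v(\omega')=1$ and

$$X^*(\omega')=\{x\in X:F(x)\le F(\bar x)\}\subseteq X(\omega,t).$$

Growth at $\omega'$ gives $M\ge c\,d(x,X(\omega,t))^\nu$, which completes the proof. □

## 5 Sample Average Approximation

Now let $F(x)=\mathbb E[f(x,\xi)]$, and let $\hat f^N(x):=N^{-1}\sum_{j=1}^Nf(x,\xi^j)$ for an iid sample. Denote by $X^N(\omega,t)$ the solution set of (3) with $\hat f^N$ in place of $F$. We continue to assume that $F$ is convex, but $f(\cdot,\xi)$ need not be.

**Assumption 5.1**

(a) $\mathbb E\|f(x,\xi)\|^2<\infty$ for all $x\in X$.

(b) $\|f(x,\xi)-f(x',\xi)\|\le\kappa(\xi)\|x-x'\|$ for all $x,x'\in X$ and all $\xi$, where $\mathbb E\,e^{\tau\kappa(\xi)}<\infty$ for some $\tau>0$.

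The perturbation argument behind (1), combined with (D), gives the rate $(t+N^{-1/2})^{1/\nu}$. For $\nu=2$ this is at best $N^{-1/4}$. At regular weights we can do better.

**Theorem 5.1** *Let Assumption 5.1 hold, let $\omega$ be regular, and let $0\le t_N\to0$. If $\nu\le2$, then*

$$\mathbb D\big(X^N(\omega,t_N),X^*(\omega)\big)=O_p\big(\rho(t_N+N^{-1/2})\big).$$

*If $\nu>2$, the same holds with $(N^{-1}\log N)^{1/(2\nu-2)}$ added to the rate.*

*Proof* We verify (7) for $\zeta:=\hat f^N-F$. For $x\ne x'$, the quotient $(\zeta_i(x)-\zeta_i(x'))/\|x-x'\|$ is an average of centred iid variables bounded in absolute value by $\kappa(\xi^j)+\mathbb E\kappa$. Their moment generating function is at most $e^{C\tau^2}$ for small $|\tau|$, uniformly in $x,x'$. By Chernoff's bound, the quotient exceeds $\eta\in(0,1]$ in absolute value with probability at most $2e^{-cN\eta^2}$.

Take an $N^{-2}$-net of $X$ with $O(N^{2m})$ points, and let $\eta:=B\sqrt{N^{-1}\log N}$ with $B$ large. With probability tending to one, all quotients formed from net points are at most $\eta$ in absolute value. The Lipschitz constant of $\zeta$ is $O_p(1)$. Hence, with probability tending to one,

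$$\|\zeta(x)-\zeta(x')\|_\infty\le\eta\|x-x'\|+N^{-1}\qquad(x,x'\in X).$$

In view of (D), for any prescribed probability less than one there is $M\ge1$ such that, for large $N$, (7) holds with at least that probability for $r:=t_N+MN^{-1/2}$. Note that $\eta\le Cr\sqrt{\log(1/r)}$.

It remains to solve (8), and we may assume $d\ge\rho(r)$. If $\nu\ge2$, then $r\log(1/r)\operatorname{diam}X^*(\omega)\le C\rho(r)$ in each case of (2). Thus $d\le C\rho(r)+C(\eta d)^{1/\nu}$, which implies

$$d\le C\rho(r)+C\eta^{1/(\nu-1)}.$$

This is the assertion for $\nu>2$. It is also the assertion for $\nu=2$, because then $\eta\le C\rho(r)$.

If $\nu<2$, then $d\ge r$ and the last term of (8) is at most

$$C\big(dr\log^{3/2}(1/r)\big)^{1/\nu}\le Cd\,r^{2/\nu-1}\log^{3/2}(1/r).$$

For small $r$ this is at most $d/2$, so $d\le Cr$. □

## 6 Sharpness of the Estimates

### 6.1 A Family of Bi-objective Problems

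Let $g:[0,1]\to\mathbb R_{++}$ be convex, with all difference quotients in $[-3,-1]$. For $s\in[0,1]$, let $Y(s)\subset\mathbb R^l$ be nonempty, convex and compact. Define

$$Z(s):=\{(s,g(s))\}\times Y(s),\qquad X:=\operatorname{conv}\bigcup_{s\in[0,1]}Z(s),\qquad F(s,q,y):=(1+s,\,q).\tag{9}$$

For $t\ge0$, the convex function $\psi_t(s):=p((\omega_1(1+s),\omega_2g(s)),t)$ has a unique minimizer $s_t\in[0,1]$. Indeed, $e^{\psi_t/t}$ is strictly convex for $t>0$, and $\psi_0$ is the maximum of a strictly increasing and a strictly decreasing function.

**Lemma 6.1** *Suppose that*

(a) *$\mathbb D(Y(s),Y(s'))^\nu\le C|s-s'|$ for all $s,s'\in[0,1]$;*

(b) *$d(y,Y(s))^\nu\le C(q-g(s))$ for all $(s,q,y)\in X$.*

*Then $X$ is compact, problem (9) has uniform growth of order $\nu$, and $X(\omega,t)=Z(s_t)$ for all $\omega\in\mathbb R^2_{++}$ and $t\ge0$.*

*Proof* Compactness follows from (a). For $x=(s,q,y)\in X$, the number $q$ lies between $g(s)$ and $(1-s)g(0)+sg(1)$. Hence $P_{\omega,t}(x)\ge\psi_t(s)$. For $t>0$, equality holds exactly when $q=g(s)$, which by (b) means $x\in Z(s)$. This identifies $X(\omega,t)$ for $t>0$.

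Let $\omega_1+\omega_2=1$ and $\varepsilon:=P_{\omega,0}(x)-\psi_0(s_0)$. We claim that

$$|s-s_0|+q-g(s)\le C\varepsilon,\tag{10}$$

with $C$ independent of $\omega$. There are two cases.

If the two terms of $\psi_0$ agree at $s_0$, then $\omega_1/\omega_2=g(s_0)/(1+s_0)$, so both weights are bounded away from zero. Thus $s-s_0\le C\varepsilon$ and $g(s)-g(s_0)\le q-g(s_0)\le C\varepsilon$. The bounds on the slopes of $g$ give (10).

Otherwise, either the first term is larger and $s_0=0$, or the second is larger and $s_0=1$. The weight of the larger term is bounded away from zero, which gives $|s-s_0|\le C\varepsilon$. Moreover, $q-g(s)\le2\min\{s,1-s\}\le2|s-s_0|$. Again (10) follows.

Since $\varepsilon$ is bounded, (10), (a) and (b) yield

$$d(x,Z(s_0))\le|s-s_0|+|q-g(s_0)|+d(y,Y(s))+\mathbb D(Y(s),Y(s_0))\le C\varepsilon^{1/\nu}.$$

This proves both $X^*(\omega)=Z(s_0)$ and uniform growth. □

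### 6.2 Oscillating Efficient Sets

Let $\Omega^0:=\{\omega\in\mathbb R^2_{++}:1/2<\omega_1/\omega_2<3\}$.

**Theorem 6.1** *For every $\nu\ge1$ and each applicable case of (2), there is a problem of the form (9), with $m\le4$ and uniform growth of order $\nu$, that falls under this case at every weight. For almost every $\omega\in\Omega^0$ it has the following properties.*

(i) *$\limsup_{t\downarrow0}\mathbb D(X(\omega,t),X^*(\omega))/\rho(t)>0$.*

(ii) *If $\nu\le2$ and $f(x,\xi):=F(x)+(\xi,0)$, where $\xi=\pm1/2$ with equal probabilities, then $\mathbb D(X^N(\omega,0),X^*(\omega))$ is not $o_p(\rho(N^{-1/2}))$.*

*Proof* Part (i). Take $g(s):=3-3s+s^2$. For $\omega\in\Omega^0$, the point $s_0\in(0,1)$ is determined by $g(s_0)/(1+s_0)=\omega_1/\omega_2$ and depends diffeomorphically on this ratio. For $t>0$, the equation $\psi_t'(s)=0$ reads

$$\omega_1(1+s)-\omega_2g(s)=t\log\big(\omega_2|g'(s)|/\omega_1\big).$$

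The logarithm is positive at $s_0$, because $(1+s)|g'(s)|-g(s)=4s-3s^2>0$ on $(0,1)$. By the implicit function theorem, $s_t=s_0+\tau t+O(t^2)$ with $\tau>0$, and $s_t-s_0$ takes all small positive values. It therefore suffices to find $Y$ satisfying (a) and (b) such that

$$\limsup_{h\downarrow0}\ \mathbb D(Z(s+h),Z(s))/\rho(h)>0\quad\text{for almost every }s\in(0,1).\tag{11}$$

For $\nu<2$, take $Y(s):=\{0\}$. The deviation in (11) is then at least $h$.

For $\nu\ge2$, put $\gamma:=2/\nu$ and consider series

$$w(s):=\sum_{k\ge1}b^{-\gamma k}\sin(b^ks+\beta_k),\qquad b\ge2.$$

The following three estimates hold uniformly in the phases $\beta_k$. First, since $\min\{2,a\}\le2a^{1/\nu}$ for $a\ge0$,

$$|w(s)-w(s')|\le C|s-s'|^{1/\nu}.\tag{12}$$

Next, let $(s,q)=\sum_j\pi_j(\sigma_j,g(\sigma_j))$ be a convex combination. Then $Q:=q-g(s)=\sum_j\pi_j(\sigma_j-s)^2$. Expanding each term about $s$, and splitting the resulting sum where $b^{2k}Q$ passes $1$, we get

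$$\Big|\sum_j\pi_jw(\sigma_j)-w(s)\Big|\le\sum_{k\ge1}b^{-\gamma k}\min\{2,b^{2k}Q\}\le CQ^{1/\nu}.\tag{13}$$

Finally, if $\gamma=1$ and $b^{-K-1}<h\le b^{-K}$, then

$$\Big|w(s+h)-w(s)-h\sum_{k=1}^K\cos(b^ks+\beta_k)\Big|\le\frac{h^2}2\sum_{k\le K}b^k+2\sum_{k>K}b^{-k}\le5h.\tag{14}$$

By (12) and (13), the sets $Y(s)=\{w(s)\}$ satisfy (a) and (b).

*The case $\nu=2$ with unique solutions.* Take $b=2$, $\beta_k=0$ and $Y(s):=\{w(s)\}$. By (C) and (14), for almost every $s$ there are infinitely many $K$ such that

$$|w(s+h)-w(s)|\ge\tfrac12h\sqrt{K\log\log K}\ge c\rho(h)\quad\text{for all }h\in(2^{-K-1},2^{-K}].$$

*The case $\nu=2$ with several solutions.* Take $b=64$ and $\beta_k=4^k\vartheta$, and call the resulting function $w_\vartheta$. The function $H(\vartheta):=1+w_\vartheta(s)$ is positive, $2\pi$-periodic and of class $C^2$, and $H+H''\ge1-\frac1{63}-\frac13>0$. It is therefore the support function, in the direction $(\cos\vartheta,\sin\vartheta)$, of a convex body $Y(s)\subset\mathbb R^2$. The deviation of one compact convex set from another is the maximum of the positive part of the difference of their support functions. Hence (12) and (13) again give (a) and (b).

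Fix $s$. The inequality $\cos(64^ks+4^k\vartheta)\ge1/2$ holds on closed $\vartheta$-intervals of length $(2\pi/3)4^{-k}$, repeated with period $2\pi4^{-k}$. Each of them contains a whole interval of the next level, because

$$(2\pi/3)4^{-k}=(2\pi+2\pi/3)4^{-k-1}.$$

So one $\vartheta$ satisfies all these inequalities. By (14), for all large $K$,

$$\mathbb D(Y(s+h),Y(s))\ge h(K/2-5)\ge c\rho(h)\quad\text{for all }h\in(b^{-K-1},b^{-K}].$$

*The case $\nu>2$.* Take $\beta_k=0$ and $Y(s):=\{w(s)\}$, with $b$ so large that

$$\frac{2\pi}{b^{1-\gamma}-1}+\frac2{b^\gamma-1}\le\frac12.$$

For each $s$ and $k$, some increment $h\in(0,2\pi b^{-k}]$ changes the $k$th term of $w$ by at least $b^{-\gamma k}$. The earlier terms change by at most $2\pi b^{-\gamma k}/(b^{1-\gamma}-1)$ in total, and the later ones by at most $2b^{-\gamma k}/(b^\gamma-1)$. Thus $|w(s+h)-w(s)|\ge b^{-\gamma k}/2\ge ch^\gamma$. This completes the proof of (11).

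Part (ii). Let $\bar\xi_N$ be the sample mean. When it is small, the equation $\omega_1(1+s+\bar\xi_N)=\omega_2g(s)$ has a solution $s^N\in(0,1)$. A feasible point whose SAA objective value is at most $\omega_2g(s^N)$ satisfies $s\le s^N$ and $g(s)\le q\le g(s^N)$. Therefore $X^N(\omega,0)=Z(s^N)$.

By the central limit theorem and the implicit function theorem, $\sqrt N(s^N-s_0)$ has a nondegenerate normal limit. Let $b$ be as above, with $b=2$ if $\nu<2$. For $N=b^{2K}$, the probability that $b^{-K-1}<s^N-s_0\le b^{-K}$ has a positive limit. The estimates in Part (i) show that, for infinitely many $K$, the deviation on this event is at least $c\rho(N^{-1/2})$. □

### 6.3 Exceptional Weights

Our last example shows that the null set in Theorem 4.1 is needed when $\nu>1$, and that Theorem 4.2 is optimal.

**Theorem 6.2** *For every $\nu\ge1$ there is a problem of the form (9), with $m=3$, unique solutions and uniform growth of order $\nu$, such that:*

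(i) *for some $\omega$, $\mathbb D(X(\omega,t),X^*(\omega))$ is not $O(t^\beta)$ for any $\beta>1/\nu$;*

(ii) *for every $t>0$ there is $\omega$ such that $P_{\omega,t}$ has no growth of order less than $2\nu$.*

*Proof* Let $h_k:=2^{-k!}$ for $k\ge0$. For $k\ge1$, put $a_k:=h_{k-1}h_k$ and $\chi_k(s):=\min\{s/h_k,1\}$. Define

$$g(s):=\frac54-s-\sum_{k\ge1}2^{-k}a_k\chi_k(s),\qquad w(s):=\sum_{k\ge1}2^{-k}a_k^{1/\nu}\chi_k(s),\qquad Y(s):=\{w(s)\}.$$

The function $g$ is convex and positive on $[0,1]$, with slopes in $[-3/2,-1]$. Its right derivative satisfies $|g_+'|\ge11/8$ on $[0,1/4)$.

For numbers $c_k\in[0,1]$, Jensen's inequality gives

$$\Big(\sum_k2^{-k}a_k^{1/\nu}c_k\Big)^\nu\le\sum_k2^{-k}a_kc_k.$$

The choice $c_k=|\chi_k(s)-\chi_k(s')|$ proves condition (a) of Lemma 6.1. For a convex combination $s=\sum_j\pi_j\sigma_j$, the choice $c_k=\chi_k(s)-\sum_j\pi_j\chi_k(\sigma_j)$ proves (b). The function $w$ is nondecreasing, $w(0)=0$, and

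$$w(h_k)\ge2^{-k}a_k^{1/\nu}=h_k^{1/\nu+o(1)}.\tag{15}$$

Part (i). For $\omega=(5/4,1)$ we have $s_0=0$. At $s\in[0,1/4)$, the right derivative of $\psi_t$ has the sign of

$$\tfrac54\exp\Big(\big(\tfrac54s+g(0)-g(s)\big)/t\Big)-|g_+'(s)|\ \le\ \tfrac54e^{3s/t}-\tfrac{11}8.$$

This is negative at $s=t/40$, so $s_t\ge t/40$ for small $t$. For $t=40h_k$ the deviation is thus at least $w(h_k)$, and (15) applies.

Part (ii). By the intermediate value theorem, there is a positive weight with $\omega_1+\omega_2=1$ and

$$\omega_1e^{\omega_1/t}=\omega_2|g_+'(0)|e^{\omega_2g(0)/t}.$$

The right derivative of $\psi_t$ then vanishes at $0$, so $s_t=0$. Moreover,

$$0\le g(h_k)-g(0)-g_+'(0)h_k=\sum_{j>k}2^{-j}h_{j-1}(h_k-h_j)\le h_k^2.$$

As $p(\cdot,t)$ is smooth, $\psi_t(h_k)-\psi_t(0)=O(h_k^2)$. By (15), the corresponding feasible point is at distance at least $h_k^{1/\nu+o(1)}$ from $X(\omega,t)$. This excludes every growth order below $2\nu$. □

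## 7 Concluding Remarks

For convex problems on compact sets, we have determined the best smoothing rate that a growth condition guarantees at almost every weight. Second order growth is exactly the threshold at which the linear rate is lost. With unique solutions, the loss is governed by a law of the iterated logarithm, although the problem is deterministic. For $\nu\le2$, Theorem 5.1 also suggests a choice of parameter: smoothing with $t_N=O(N^{-1/2})$ preserves the rate guaranteed for unsmoothed SAA.

Our constants depend on the weight, and we make no claim about their integrability. We have also not shown that the additional sampling term for $\nu>2$ is sharp. Finally, the example with rate $t\log(1/t)$ has two-dimensional solution sets. It would be interesting to know whether the iterated logarithm rate persists when all solution sets are segments.

## References

1. Fliege, J., Xu, H.: Stochastic multiobjective optimization: sample average approximation and applications. J. Optim. Theory Appl. **151**, 135–162 (2011)
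2. Peng, J.: A smoothing function and its applications. In: Fukushima, M., Qi, L. (eds.) Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 293–316. Kluwer, Dordrecht (1998)
3. Lin, X., Zhang, X., Yang, Z., Liu, F., Wang, Z., Zhang, Q.: Smooth Tchebycheff scalarization for multi-objective optimization. arXiv:2402.19078 (2024)
4. Cominetti, R., San Martín, J.: Asymptotic analysis of the exponential penalty trajectory in linear programming. Math. Program. **67**, 169–187 (1994)
5. Cominetti, R., Dussault, J.-P.: Stable exponential-penalty algorithm with superlinear convergence. J. Optim. Theory Appl. **83**, 285–309 (1994)
6. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
7. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
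8. Klemenc, J., Scagliotti, A.: Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493 (2026)
9. Shapiro, A.: Quantitative stability in stochastic programming. Math. Program. **67**, 99–108 (1994)
10. Bonnel, H., Collonge, J.: Stochastic optimization over a Pareto set associated with a stochastic multi-objective optimization problem. J. Optim. Theory Appl. **162**, 405–427 (2014)
11. Hunter, S.R., Pasupathy, R.: Central limit theorems for constructing confidence regions in strictly convex multi-objective simulation optimization. In: Proceedings of the 2022 Winter Simulation Conference (2022)
12. Zygmund, A.: Smooth functions. Duke Math. J. **12**, 47–76 (1945)
13. Makarov, N.G.: On the distortion of boundary sets under conformal mappings. Proc. Lond. Math. Soc. (3) **51**, 369–384 (1985)
14. Anderson, J.M., Pitt, L.D.: Probabilistic behaviour of functions in the Zygmund spaces $\Lambda^*$ and $\lambda^*$. Proc. Lond. Math. Soc. (3) **59**, 558–592 (1989)
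15. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
16. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
17. Weiss, M.: The law of the iterated logarithm for lacunary trigonometric series. Trans. Am. Math. Soc. **91**, 444–469 (1959)
18. van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press, Cambridge (1998)
19. Pataki, G., Tunçel, L.: On the generic properties of convex optimization problems in conic form. Math. Program. **89**, 449–457 (2001)
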